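# The exact error bounds of resolvent methods for set-valued mixed variational inequalities and related optimal algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately a generalized set-valued mixed variational inequality can be solved by a deterministic method that knows the operators $T,g$ and learns the convex function $\varphi$ from $N$ rounds of resolvent evaluations. We prove matching upper and lower bounds, the latter in infinite-dimensional separable Hilbert space. For maximal strongly monotone pairs and one fixed resolvent parameter, we find the best worst-case error exactly for every $N$. It has order $1/N$, and order $1/\sqrt N$ if $\partial\varphi$ is replaced by a general maximal monotone operator. For each pair of matrices acting termwise on sequences, with $\varphi$ separable into any number of blocks, we find the exact linear rate at a fixed parameter. When larger parameters are also allowed, the exact error for every $N$ is given by a semidefinite program.

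**Keywords:** mixed variational inequality; gap function; error bounds; resolvent equations; optimal algorithms

**Mathematics Subject Classification:** 47J20, 65K15, 90C60

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $T:H\to2^H$ and $g:H\to H$ are mappings, and $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The problem $GSMVIP(T,g,\varphi)$ asks for $\bar u\in H$ and $\bar w\in T(\bar u)$ with

$$\langle \bar w,v-g(\bar u)\rangle+\varphi(v)-\varphi(g(\bar u))\ge0\quad\text{for all }v\in H.\tag{1.1}$$

Three special cases show its scope.

(1) For $g=I$ it is the inclusion $0\in T(u)+\partial\varphi(u)$.

(2) If in addition $\varphi$ is an indicator function, it is the classical variational inequality.

(3) Let $g$ be the orthogonal projection onto a closed subspace, let $P$ be positive semidefinite, and put $T=I-g+gPg$ and $\varphi(x)=\sum_i\varphi_i(x^i)$. Then (1.1) is the optimality system for minimizing $\frac12\langle Px,x\rangle+\sum_i\varphi_i(x^i)$ on that subspace.

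Zhang, Gong, Li and Zhou [1] treat (1.1) with two tools. Their error bounds use the gap function of Wu, Florian and Marcotte [2]. Their algorithms use Noor's resolvent equation [3],

$$g(u)=J_\rho z,\qquad w+\rho^{-1}(z-J_\rho z)=0,\qquad J_\rho=(I+\rho\partial\varphi)^{-1},$$

whose solution is $\bar z=g(\bar u)-\rho\bar w$. The convergence theorems in [1] need a Lipschitz $T$ and restrict $\rho$. Algorithm 5.3 there detaches the step applied to $T$ from $\rho$, but is left unanalysed. This raises the question studied here: what is the smallest error that any method can guarantee with a prescribed resolvent?

Linear rates for Peaceman–Rachford splitting go back to [4], and the choice of its parameter and metric is studied in [5]. A fixed-parameter acceleration for a quadratic term is given in [6]. Under strong monotonicity alone, [7,8] reach error $O(1/N)$ by driving the parameter to zero, and [9] obtains the optimal leading constant, again with variable parameters. In [10], convergence with unequal parameters is characterized when one operator is a subdifferential. Exactly optimal methods are known for gradient oracles [11,12,13] and for a single fixed-point operator [14].

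In this paper $T$ and $g$ are known, work with them is free, and methods are deterministic. The lower bounds are proved in infinite-dimensional separable $H$. We obtain three results.

**(I)** For maximal $\mu$-strongly monotone pairs and a fixed $\rho$, Theorem 5.1 gives the optimal error in $g(\bar u)$ for every $N$. If $\rho\mu\le\frac14$, it equals

$$\frac{\|z_0-\bar z\|}{1+(2N-1)\rho\mu},$$

and access to all other parameters gains nothing. The threshold $\frac14$ is sharp. For a general maximal monotone operator in place of $\partial\varphi$, the optimal factor at fixed $\rho$ is $((1-\rho\mu)^2+4\rho\mu N)^{-1/2}$.

**(II)** Let $T,g$ be any two matrices acting termwise on sequences, and let $\varphi$ be block separable. If all parameters $t\ge\rho$ are allowed, Theorem 5.2 identifies the squared optimal error for this particular pair and every $N$ with the value of a semidefinite program. No monotonicity is assumed.

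**(III)** For the same problems with the single parameter $\rho$, Theorem 5.3 gives the exact linear rate. We do not determine the exact finite-$N$ error in this case.

The algorithms combine Peaceman–Rachford steps with a memory in the spirit of Güler [15]. The gaps in our estimates also occur in the Lyapunov function of [10], and the arithmetic progression in (2.1) is of the kind used in [9]. The lower bounds use the resisting oracle of [16] and a hard function in the spirit of [11]. The separation argument in Theorem 4.4 is modelled on the lossless S-procedure [17].

## 2. Definitions and assumptions

Replacing $(T,\varphi)$ by $(\rho T,\rho\varphi)$, **we take $\rho=1$** from now on and write $m=\rho\mu$. We put $\bar x=g(\bar u)$, so that (1.1) reads $-\bar w\in\partial\varphi(\bar x)$ and $\bar z=\bar x-\bar w$. Standard facts on resolvents and conjugates can be found in [18].

**Definition 2.1.** Let $\mathcal G=\{(g(u),w):u\in H,\ w\in T(u)\}$. The pair $(T,g)$ is *maximal $m$-strongly monotone*, where $m>0$, if $\mathcal G$ is maximal monotone and

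$$\langle w-w',x-x'\rangle\ge m\|x-x'\|^2\quad\text{for all }(x,w),(x',w')\in\mathcal G.$$

By Minty's theorem, $x+\tau w=s$ then has a unique solution in $\mathcal G$ for all $\tau>0$ and $s\in H$.

**Definition 2.2.** Let $\mathcal P\subset(0,\infty)$ and $N\ge1$. An *$N$-round $\mathcal P$-method* is a deterministic rule that knows $T$, $g$ and a starting point. In each round it submits finitely many pairs $(z,t)$ with $t\in\mathcal P$, and then receives the points $J_tz$. It may also request finitely many values of $\varphi$ at any time, at no cost. After $N$ rounds it returns a point of $H$.

Thus evaluating the quadratic-kernel gap or D-gap expression of [1] at a given pair $(u,w)$ costs one round, provided its parameters are allowed. Our algorithms use one resolvent evaluation per block and round, and no values.

**Definition 2.3.** The number $e_N(\mathcal P)$ is the infimum, over $N$-round $\mathcal P$-methods with output $\hat x$, of

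$$\sup\ \|\hat x-\bar x\|/\|z_0-\bar z\|.$$

The supremum is over maximal $m$-strongly monotone pairs, functions $\varphi$, solutions, and starting points $z_0\ne\bar z$. The number $e_N^{\rm mon}$ is defined in the same way, with $\mathcal P=\{1\}$ and an arbitrary maximal monotone operator in place of $\partial\varphi$.

**Definition 2.4.** In a *matrix problem*, $H$ is the space of $n\times\infty$ arrays with rows in $\ell_2$, and $T,g$ are fixed $n\times n$ matrices acting from the left. The rows are partitioned into blocks, $x=(x^1,\dots,x^l)$, and $\varphi(x)=\sum_i\varphi_i(x^i)$. The number $\varepsilon_N(\mathcal P)$ is the infimum over methods of

$$\sup\ \|\hat u-\bar u\|/\|u_0-\bar u\|,$$

where the supremum is over such $\varphi$, solutions $\bar u$, and starting points $u_0\neq\bar u$.

We now define the three answers. Put $a_1=1$, $W_0=0$ and

$$W_k=\sum_{j\le k}a_j,\qquad a_{k+1}=\min\Big\{a_k+2m,\ \tfrac12+\sqrt{\tfrac14+W_k}\Big\},\qquad E_k=(1-m)^2+4mW_k.\tag{2.1}$$

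Let $k_0\le\infty$ be the largest index such that $a_k=1+2m(k-1)$ for all $k\le k_0$.

**Lemma 2.1.** We have $a_k^2\le W_k$ and $\min\{2m,\frac12\}\le a_{k+1}-a_k\le2m$. Moreover $E_{k-1}=(a_k-m)^2$ for $k\le k_0$, and $a_k^2=W_k$ for $k>k_0$. Finally, $k_0=\infty$ if and only if $m\le\frac14$.

**Proof.** The second entry of the minimum is the positive root of $a^2=a+W_k$. This gives $a_k^2\le W_k$, and then the bounds on the increments.

For the sequence $1+2m(k-1)$, direct summation gives $E_{k-1}=(a_k-m)^2$ and

$$W_k-a_k^2=(k-1)\big[1-3m+(k-1)m(1-4m)\big].$$

This is nonnegative for all $k$ exactly when $m\le\frac14$.

Let $k_0<\infty$. The function $\psi(a)=\frac12+\sqrt{\frac14+a^2}-a$ is decreasing, and $\psi(a_{k_0})\le a_{k_0+1}-a_{k_0}<2m$. By induction, the second entry is the smaller one at every later step. ∎

**Definition 2.5.** For a matrix problem write $x=gu$ and $w=Tu$. Take variables $\lambda\in\mathbb R$ and $\beta_{ik},\omega_{ik},\gamma_{ik}\ge0$ with $\omega_{ik}^2\le\beta_{ik}\gamma_{ik}$, for $1\le i\le l$ and $1\le k\le N$. Put

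$$W_{ik}=\sum_{j\le k}\omega_{ij},\qquad Q_k(u)=\lambda\|u\|^2+4\sum_iW_{ik}\langle x^i,w^i\rangle .$$

The number $\lambda_N$ is the infimum of $\lambda$ subject to

$$\sum_i\big(\beta_{ik}\|x^i\|^2-2\omega_{ik}\langle x^i,w^i\rangle+\gamma_{ik}\|w^i\|^2\big)\le Q_{k-1}(u),\tag{2.2}$$

$$\|u\|^2\le Q_N(u),\qquad \beta_{ik}\le W_{ik},\tag{2.3}$$

for all $u\in\mathbb R^n$ and all $i,k$.

This is a semidefinite program, and $\lambda_N\ge0$ by (2.2) with $k=1$. Taking $(\beta,\omega,\gamma)=(\frac12,1,2)$ and $\lambda$ large makes (2.2) and (2.3) strict for $u\ne0$. Inequalities between quadratic forms on $\mathbb R^n$ extend to $H$ by summing over columns.

**Definition 2.6.** For $0<r<1$ put $I_r=[1-r^2,(1-r^2)^{-1}]$. We call $r$ *admissible* for a matrix problem if there are $\sigma_i>0$ and $\tau_i\in I_r$ such that

$$\sum_i\sigma_i\|x^i-\tau_iw^i\|^2<r^2\sum_i\sigma_i\|x^i+\tau_iw^i\|^2\quad\text{for all }u\ne0.\tag{2.4}$$

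Let $r_*$ be the infimum of the admissible $r$, with $r_*=1$ if there is none. Every $r\in(r_*,1)$ is admissible.

## 3. The gap function and the resolvent inequalities

The unregularized gap function is

$$G(x,w)=\sup_v\{\langle w,x-v\rangle+\varphi(x)-\varphi(v)\}=\varphi(x)+\varphi^*(-w)+\langle w,x\rangle .$$

Given a solution, put $p(x)=G(x,\bar w)$ and $q(y)=G(\bar x,-y)$. Both are convex and nonnegative, and $p(\bar x)=q(-\bar w)=0$. If $y\in\partial\varphi(\xi)$, then

$$y+\bar w\in\partial p(\xi),\qquad \xi-\bar x\in\partial q(y),\qquad p(\xi)+q(y)=\langle\xi-\bar x,y+\bar w\rangle.\tag{3.1}$$

The next lemma lets one resolvent imitate another with parameter $\tau$, at a cost measured by the gap. We use the convention $0\cdot\infty=0$.

**Lemma 3.1.** Let $s,\hat y,\hat\xi\in H$.

(a) For $0<\tau\le t$, put $z=s+(t-\tau)\hat y$, $\xi=J_tz$, $y=(z-\xi)/t$ and $s^+=2\xi-s$. Then

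$$\|s^+-\bar x-\tau\bar w\|^2+4tq(y)\le\|s-\bar x+\tau\bar w\|^2+4(t-\tau)q(\hat y).$$

(b) For $\tau\ge1$, put $z=s/\tau+(1-1/\tau)\hat\xi$, $\xi=J_1z$, $y=z-\xi$ and $s^+=s-2\tau y$. Then

$$\|s^+-\bar x-\tau\bar w\|^2+4\tau^2p(\xi)\le\|s-\bar x+\tau\bar w\|^2+4\tau^2(1-1/\tau)p(\hat\xi).$$

**Proof.** Let $D=\|s-\bar x+\tau\bar w\|^2-\|s^+-\bar x-\tau\bar w\|^2$. In both cases $y\in\partial\varphi(\xi)$.

In (a), put $\tilde y=(1-\tau/t)\hat y-(\tau/t)\bar w$. By (3.1),

$$D=4\langle\xi-\bar x,\,s-\xi+\tau\bar w\rangle=4t\langle\xi-\bar x,\,y-\tilde y\rangle\ge4t\big(q(y)-q(\tilde y)\big).$$

Convexity gives $q(\tilde y)\le(1-\tau/t)q(\hat y)$.

In (b), put $\tilde\xi=(1-1/\tau)\hat\xi+\bar x/\tau$. Then

$$D=4\tau\langle y+\bar w,\,s-\tau y-\bar x\rangle=4\tau^2\langle y+\bar w,\,\xi-\tilde\xi\rangle\ge4\tau^2\big(p(\xi)-p(\tilde\xi)\big),$$

and $p(\tilde\xi)\le(1-1/\tau)p(\hat\xi)$. ∎

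**Definition 3.1.** Let $\beta,\omega>0$ and $W\ge0$ satisfy $\beta\le W+\omega$. The step $\mathcal S(\beta,\omega,W)$ maps $(s,\hat y)$ to $(s^+,\hat y^+)$ as follows. Compute $s^+$ and $y$ as in Lemma 3.1(a), with $\tau=\omega/\beta$ and $t=\max\{1,\tau\}$. Then put

$$\hat y^+=\hat y+\frac{\beta t}{W+\omega}(y-\hat y).$$

**Lemma 3.2.** This step satisfies

$$\beta\|s^+-\bar x-\tau\bar w\|^2+4(W+\omega)q(\hat y^+)\le\beta\|s-\bar x+\tau\bar w\|^2+4Wq(\hat y).$$

**Proof.** We have $\beta t=\max\{\beta,\omega\}\le W+\omega$. Multiply Lemma 3.1(a) by $\beta$, add $4(W+\omega-\beta t)q(\hat y)$ to both sides, and use the convexity of $q$. ∎

## 4. The lower error bounds of $GSMVIP(T,g,\varphi)$

In this section $H$ is the array space of Definition 2.4, and $T,g$ are matrices. Let $H_k$ consist of the arrays supported in columns $(k-1)n+1,\dots,kn$. Put $V_k=H_1\oplus\dots\oplus H_k$ and $V_0=\{0\}$.

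**Definition 4.1.** A maximal monotone operator $\mathcal A$ is a *$\mathcal P$-chain* if its resolvents satisfy $J_t(V_{k-1})\subset V_k$ for all $t\in\mathcal P$ and $1\le k\le N$.

**Lemma 4.1.** Let $\mathcal A$ be a $\mathcal P$-chain with $-T\bar u\in\mathcal A(g\bar u)$. For every $N$-round $\mathcal P$-method started at $0$, there is a linear isometry $U:H\to H$, commuting with $T$ and $g$, with the following properties.

(a) The operator $U\mathcal AU^*$ is maximal monotone, and $U\bar u$ solves the problem for it. If $\mathcal A=\partial\varphi$, then $U\mathcal AU^*=\partial(\varphi\circ U^*)$, and block separability is preserved.

(b) The output $o$ of the method on this problem satisfies $U^*o\in V_N$. Hence $\|o-Uv\|\ge\operatorname{dist}(v,V_N)$ for all $v\in H$.

**Proof.** Let $U$ act on each row by sending the standard basis of $\ell_2$ to an orthonormal sequence $(f_j)$. The monotone operator $U\mathcal AU^*$ has the everywhere defined resolvent

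$$z\mapsto z-UU^*z+UJ_tU^*z.\tag{4.1}$$

It is therefore maximal, and (a) follows.

We choose the $f_j$ in groups of $n$. Group $k$ is chosen just after the queries of round $k$ are submitted. It is taken orthogonal to the earlier groups and to the rows of all points submitted so far. The groups after the $N$th are chosen at the end, orthogonal also to the rows of $o$.

A point $z$ submitted before group $k$ is chosen has $U^*z\in V_{k-1}$, and $U^*z$ is determined by the earlier groups. So the value $\varphi(U^*z)$ is already determined. By the chain property, (4.1) depends only on the first $k$ groups. Thus all answers agree with the final $U$, and $U^*o\in V_N$. ∎

**Lemma 4.2.** Let $d_k,w_k\in H_k$ be square summable, and let $\nu_k\ge0$ be summable. Put $P_k=\sum_{j\ge k}(\langle d_j,w_j\rangle+\nu_j)$, and suppose that

$$\langle d_k,w_k\rangle+\|w_k\|\sqrt{\|d_k\|^2+4\nu_k}\ \ge\ 2P_k\quad\text{for all }k.\tag{4.2}$$

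Let $\bar x=\sum d_k$ and $\bar w=\sum w_k$. Then there is a proper convex lower semicontinuous $\varphi$ such that $-\bar w\in\partial\varphi(\bar x)$ and $\partial\varphi$ is a $[1,\infty)$-chain. If all $\nu_k$ vanish, it is a $(0,\infty)$-chain. The same holds within any one block of rows.

**Proof.** Put

$$h_k=\tfrac12\Big(d_k+\sqrt{\|d_k\|^2+4\nu_k}\ \frac{w_k}{\|w_k\|}\Big),$$

omitting the second term if $w_k=0$. Then

$$\langle h_k,h_k-d_k\rangle\le\nu_k,\qquad\langle w_k,h_k\rangle\ge P_k.\tag{4.3}$$

Let $v_k=d_1+\dots+d_{k-1}+h_k$ and $c_k=-\sum_{j\ge k}\nu_j$. Define the epigraph of $\varphi$ to be the closed convex hull of all points $(v_k,c)$ with $c\ge c_k$. By (4.3),

$$-\langle\bar w,v_k-\bar x\rangle=\sum_{j\ge k}\langle d_j,w_j\rangle-\langle w_k,h_k\rangle\le c_k .$$

Hence $\varphi\ge-\langle\bar w,\cdot-\bar x\rangle$. Since $(v_k,c_k)\to(\bar x,0)$, we get $\varphi(\bar x)=0$ and $-\bar w\in\partial\varphi(\bar x)$.

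Now fix $z\in V_{k-1}$ and a finite convex combination $(x,c)=\sum\theta_j(v_j,c_j)$. Let $(x',c')$ be obtained by moving the weight $\eta=\sum_{j>k}\theta_j$ to the index $k$, and put $\theta=\theta_k+\eta\le1$.

The points $x$ and $x'$ have the same component in $V_{k-1}$, and $x'\in V_k$. Their components in $H_k$ are $\theta h_k+\eta(d_k-h_k)$ and $\theta h_k$. Therefore

$$\tfrac12\|x-z\|^2-\tfrac12\|x'-z\|^2\ge\theta\eta\langle h_k,d_k-h_k\rangle\ge-\eta\nu_k,\qquad c-c'\ge\eta\nu_k .$$

So the move does not increase $tc+\frac12\|x-z\|^2$, provided $t\ge1$ or $\nu_k=0$.

By continuity, the infimum of this expression over the epigraph is attained on the convex hull of $(v_1,c_1),\dots,(v_k,c_k)$. The minimizer is unique, so $J_tz\in V_k$. ∎

**Theorem 4.1.** If $H$ is infinite-dimensional and separable, then $e_N([1,\infty))\ge E_N^{-1/2}$. If $m\le\frac14$, the same bound holds for $e_N((0,\infty))$.

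**Proof.** Identify $H$ with the array space for $\mathbb R^n=\mathbb C^{N+1}$. We define $T$ and $g$ separately on each factor $\mathbb C$. We then choose $u_k\in H_k$ supported in the rows of the $k$th factor, and put $d_k=gu_k$ and $w_k=Tu_k$. All data with $k>N+1$ are zero.

On the last factor take $g=1$, $T=m$, $\|u_{N+1}\|=1$ and $\nu_{N+1}=0$. Then $P_{N+1}=m$, and (4.2) holds. For $k=N,\dots,1$ write $a=a_k$ and distinguish two cases.

*Case A: $k\le k_0$ and $a>m$.* Take

$$g=1,\qquad T=m+\mathrm i\sqrt{a^2-m^2},\qquad \|u_k\|^2=\frac{2P_{k+1}}{a-m},\qquad\nu_k=0 .$$

Then $2P_k=(a+m)\|u_k\|^2$, so (4.2) is an equality. Lemma 2.1 gives $4mW_{k-1}=(a-m)^2-(1-m)^2$, whence

$$4W_kP_{k+1}-4W_{k-1}P_k=\big(2a(a-m)-4mW_{k-1}\big)\|u_k\|^2=(1-2m+a^2)\|u_k\|^2=\|d_k-w_k\|^2 .$$

*Case B: all other $k$.* Here $k=1$ or $k>k_0$, so $W_k=a^2$. Take

$$g=0,\qquad T=1,\qquad\|u_k\|^2=\frac{4a^2P_{k+1}}{2a-1},\qquad\nu_k=\frac{\|u_k\|^2}{4a^2}.$$

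Then $2P_k=\|u_k\|^2/a$, so (4.2) is an equality, and

$$4W_kP_{k+1}-4W_{k-1}P_k=\big((2a-1)-2(a-1)\big)\|u_k\|^2=\|d_k-w_k\|^2 .$$

The pair is $m$-strongly monotone, and it is maximal because $g+T$ is invertible. Summing the identities above gives

$$\|\bar z\|^2=4W_NP_{N+1}+(1-m)^2=E_N,\qquad\operatorname{dist}(\bar x,V_N)=1 .$$

Lemmas 4.2 and 4.1 give the bound. If $m\le\frac14$, only Case A occurs and all $\nu_k$ vanish. ∎

**Theorem 4.2.** If $H$ is infinite-dimensional and separable, then $e_N^{\rm mon}\ge((1-m)^2+4mN)^{-1/2}$.

**Proof.** Take $g=\operatorname{diag}(0,1)$ and $T=\operatorname{diag}(1,m)$. For $k\le N$ choose $w_k\in H_k$ in the first row with $\|w_k\|^2=4m$. Choose a unit vector $d\in H_{N+1}$ in the second row, and put $\bar u=\sum w_k+d$.

Define a linear map $S$ by

$$S(-w_k)=w_{k+1}\quad(k<N),\qquad S\big(-w_N+(1-m)d\big)=(1+m)d,$$

and let $S$ vanish on the orthogonal complement of these $N$ vectors. It is a partial isometry. Hence $Jz=\frac12(z+w_1+Sz)$ is firmly nonexpansive, so it is the resolvent of a maximal monotone operator.

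This operator is a $\{1\}$-chain, and $J\bar z=\bar x=d$. Also $\|\bar z\|^2=4mN+(1-m)^2$. Lemma 4.1 applies. ∎

In the next two proofs we factor a positive semidefinite $n\times n$ matrix as $Z=uu^\top$, and place the $n\times n$ array $u$ in some $H_k$. A quadratic form with matrix $M$ then takes the value $\operatorname{tr}(ZM)$ at $u$.

**Theorem 4.3.** For every matrix problem, $\varepsilon_N([1,\infty))^2\ge\lambda_N$.

**Proof.** By strict feasibility, the program has optimal Lagrange multipliers and no duality gap. Let $Z_1,\dots,Z_N$ be the multipliers of (2.2), and let $Z_{N+1}$ and $4\nu_{ik}\ge0$ be those of (2.3).

Represent $Z_k$ by $u_k\in H_k$, and put $d_k=gu_k$ and $w_k=Tu_k$. With $\nu_{i,N+1}=0$, let

$$P_{ik}=\sum_{j=k}^{N+1}\big(\langle d_j^i,w_j^i\rangle+\nu_{ij}\big).$$

Collecting coefficients, the Lagrangian equals

$$\lambda\Big(1-\sum_{k=1}^{N+1}\|u_k\|^2\Big)+\|u_{N+1}\|^2+\sum_i\sum_{k=1}^N\Big[\beta_{ik}\big(\|d_k^i\|^2+4\nu_{ik}\big)+\gamma_{ik}\|w_k^i\|^2-2\omega_{ik}\big(2P_{ik}-\langle d_k^i,w_k^i\rangle\big)\Big].$$

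Its infimum over $\lambda\in\mathbb R$ and over the cones $\{\beta,\omega,\gamma\ge0,\ \omega^2\le\beta\gamma\}$ is the finite number $\lambda_N$. Hence $\sum\|u_k\|^2=1$, each bracket is nonnegative on its cone, and $\|u_{N+1}\|^2=\lambda_N$.

Minimizing a bracket subject to $\omega=\beta\gamma=1$ gives (4.2) for block $i$ and $k\le N$. For $k=N+1$, (4.2) follows from the Cauchy–Schwarz inequality.

Lemma 4.2 now provides a function $\varphi_i$ for each block. The subdifferential of their sum is a $[1,\infty)$-chain, with solution $\bar u=\sum u_k$. Since $\|\bar u\|=1$ and $\operatorname{dist}(\bar u,V_N)^2=\lambda_N$, Lemma 4.1 finishes the proof. ∎

**Theorem 4.4.** For every matrix problem and every $N$, $\varepsilon_N(\{1\})\ge r_*^N$.

**Proof.** Let $0<r<r_*$. For $\tau\in I_r$ consider the quadratic forms

$$F_{i,\tau}(u)=\tau^{-1}\big(r^2\|x^i+\tau w^i\|^2-\|x^i-\tau w^i\|^2\big)=2(1+r^2)\langle x^i,w^i\rangle-(1-r^2)\big(\tau^{-1}\|x^i\|^2+\tau\|w^i\|^2\big).$$

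We claim that no convex combination of them is positive definite. Suppose one were. Since $F_{i,\tau}$ is concave in $\tau$, the terms of each block could be merged into one without losing definiteness. Absent blocks could be added with small positive weights. Then $r$ would be admissible, a contradiction.

By separation from the open cone of positive definite matrices, there is a nonzero $n\times n$ array $u$ with $F_{i,\tau}(u)\le0$ for all $i$ and all $\tau\in I_r$. Let $\bar u$ have component $r^ku$ in $H_k$ for every $k\ge1$. Then $\operatorname{dist}(\bar u,V_N)=r^N\|\bar u\|$. By Lemma 4.1, it remains to construct a $\{1\}$-chain $\partial\varphi_i$ with $-\bar w^i\in\partial\varphi_i(\bar x^i)$ for each $i$.

Put $A=\|(gu)^i\|^2$, $B=\langle(gu)^i,(Tu)^i\rangle$ and $C=\|(Tu)^i\|^2$. With $\nu_k=r^{2k}\nu$, condition (4.2) becomes

$$(1-r^2)\sqrt{C(A+4\nu)}-(1+r^2)B\ge2\nu.\tag{4.4}$$

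If $B\le0$, take $\nu=0$.

If $B>0$ and $A\le C$, take $\tau=\max\{\sqrt{A/C},\,1-r^2\}\in I_r$ and $4\nu=\tau^2C-A$. The inequality $F_{i,\tau}(u)\le0$ gives

$$(1-r^2)\tau C-(1+r^2)B\ge2\nu(1-r^2)/\tau .$$

Either $\nu=0$ or $\tau=1-r^2$, so (4.4) holds.

If $B>0$ and $A>C$, use the invariance of $I_r$ under $\tau\mapsto1/\tau$. The previous case applies to the pair $(-\bar w^i,-\bar x^i)$. It gives a function $\psi$ such that $\partial\psi$ is a chain and $\bar x^i\in\partial\psi(-\bar w^i)$. Take $\varphi_i=\psi^*$. By Moreau's identity, its resolvent is $I-(I+\partial\psi)^{-1}$, so $\partial\varphi_i$ is a $\{1\}$-chain. ∎

## 5. The algorithms for $GSMVIP(T,g,\varphi)$ and their optimality

### 5.1 Iterative algorithms

**Algorithm 5.1** (strongly monotone pairs). Put $s_1=z_0$ and $\hat y_0=0$. For $k=1,\dots,N$:

1. Apply $\mathcal S(a_k^2,a_k,W_{k-1})$ to $(s_k,\hat y_{k-1})$, obtaining $(s_k^+,\hat y_k)$.
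2. Find $(x_k,w_k)\in\mathcal G$ with $x_k+w_k/a_k=s_k^+$.
3. Put $s_{k+1}=x_k-w_k/a_{k+1}$.

Return $\hat x=\sum_{k\le N}b_kx_k/\sum_{k\le N}b_k$, where

$$b_k=(a_k+m)^2-(a_{k+1}-m)^2\quad(k<N),\qquad b_N=(a_N+m)^2 .$$

Step 1 is allowed by Lemma 2.1. It uses only $J_1$, because $a_k\ge1$.

**Algorithm 5.2** (matrix problems, parameters $t\ge1$). Take a point that satisfies (2.2) and (2.3) strictly and has all $\omega_{ik}>0$. Put $\tau_{ik}=\omega_{ik}/\beta_{ik}$, $\hat y_0=0$ and

$$S_k(u)=Q_{k-1}(u)-\sum_i\beta_{ik}\|(gu)^i-\tau_{ik}(Tu)^i\|^2 .$$

This form is positive definite by (2.2), since $\beta_{ik}\tau_{ik}^2\le\gamma_{ik}$. For $k=1,\dots,N$:

1. In block $i$, put $s^i=(gu_{k-1})^i-\tau_{ik}(Tu_{k-1})^i$. Apply $\mathcal S(\beta_{ik},\omega_{ik},W_{i,k-1})$ to $(s^i,\hat y^i_{k-1})$, obtaining $(s^{+,i},\hat y^i_k)$.
2. Let $u_k$ minimize
$$F_k(u)=S_k(u-u_{k-1})+\sum_i\beta_{ik}\|(gu)^i+\tau_{ik}(Tu)^i-s^{+,i}\|^2 .$$

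Return $u_N$.

**Algorithm 5.3** (one parameter, constant coefficients $\tau_i>0$). In round 1 put $\xi_1=J_1z_0$, $y_1=z_0-\xi_1$ and $s_1^{+,i}=\xi_1^i-\tau_iy_1^i$. After round $k$, find $(x_k,w_k)\in\mathcal G$ with

$$x_k^i+\tau_iw_k^i=s_k^{+,i}\quad\text{for all }i.\tag{5.1}$$

In round $k+1$ put $s^i=x_k^i-\tau_iw_k^i$, and compute $(\xi_{k+1}^i,y_{k+1}^i,s_{k+1}^{+,i})$ as follows.

- If $\tau_i\le1$, use Lemma 3.1(a) with $t=1$ and $\hat y=y_k^i$.
- If $\tau_i>1$, use Lemma 3.1(b) with $\hat\xi=\xi_k^i$.

### 5.2 Convergence analysis and optimality

We write $X_k=x_k-\bar x$ and $Y_k=w_k-\bar w$. The gaps of $\varphi_i$ are denoted by $p_i$ and $q_i$.

**Theorem 5.1.** In every Hilbert space, for every maximal $m$-strongly monotone pair and every $\varphi$ for which (1.1) is solvable, Algorithm 5.1 satisfies

$$\|\hat x-\bar x\|\le E_N^{-1/2}\|z_0-\bar z\| .$$

If $H$ is infinite-dimensional and separable, then:

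(a) $e_N(\{1\})=e_N([1,\infty))=E_N^{-1/2}$, which has order $1/N$ for fixed $m$.

(b) If $m\le\frac14$, then $e_N(\{1\})=e_N((0,\infty))=1/(1+(2N-1)m)$. If $m>\frac14$, then $e_N((0,\infty))<e_N(\{1\})$ for all $N>k_0$.

(c) $e_N^{\rm mon}=((1-m)^2+4mN)^{-1/2}$.

**Proof.** For $k\ge2$, Lemma 3.2 gives

$$\|a_kX_k+Y_k\|^2+4W_kq(\hat y_k)\le\|a_kX_{k-1}-Y_{k-1}\|^2+4W_{k-1}q(\hat y_{k-1}).\tag{5.2}$$

For $k=1$ the right side is $\|z_0-\bar z\|^2$. By strong monotonicity, for $k<N$,

$$\|a_kX_k+Y_k\|^2-\|a_{k+1}X_k-Y_k\|^2\ge(a_k+a_{k+1})(a_k+2m-a_{k+1})\|X_k\|^2=b_k\|X_k\|^2,$$

and $b_k\ge0$ by (2.1). Strong monotonicity also gives $\|a_NX_N+Y_N\|^2\ge b_N\|X_N\|^2$. Adding these inequalities, we get

$$\sum_{k\le N}b_k\|X_k\|^2\le\|z_0-\bar z\|^2,\qquad\text{where }\sum_{k\le N}b_k=(1-m)^2+4mW_N=E_N .$$

Convexity of the squared norm gives the estimate for $\hat x$. Together with Theorem 4.1 and Lemma 2.1, this proves (a) and the first part of (b).

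Now replace step 1 by $s_k^+=2J_{1/a_k}s_k-s_k$. Reflected resolvents are nonexpansive, so (5.2) holds without the $q$ terms, for any maximal monotone operator. The rest of the argument needs only $a_1=1$ and $0<a_{k+1}\le a_k+2m$.

The choice $a_k=1+2m(k-1)$ has a strictly larger sum than (2.1) when $N>k_0$. This proves the second part of (b). The choice $a_k\equiv1$, together with Theorem 4.2, proves (c). ∎

**Theorem 5.2.** For every matrix problem and every $N\ge1$,

$$\varepsilon_N([1,\infty))=\sqrt{\lambda_N}.$$

Algorithm 5.2, built from a point with objective value $\lambda$, satisfies $\|u_N-\bar u\|^2\le\lambda\|u_0-\bar u\|^2$ for every solution $\bar u$.

**Proof.** Sum Lemma 3.2 over the blocks, and add $S_k(\bar u-u_{k-1})$ to both sides. This gives

$$F_k(\bar u)+4\sum_iW_{ik}q_i(\hat y_k^i)\le Q_{k-1}(\bar u-u_{k-1})+4\sum_iW_{i,k-1}q_i(\hat y_{k-1}^i).$$

The function $F_k$ is nonnegative. Its quadratic part is $Q_k$, because $\beta_{ik}\tau_{ik}=\omega_{ik}$. Hence

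$$F_k(\bar u)=F_k(u_k)+Q_k(\bar u-u_k)\ge Q_k(\bar u-u_k).$$

Induction and (2.3) give

$$\|u_N-\bar u\|^2\le Q_N(\bar u-u_N)\le\lambda\|u_0-\bar u\|^2 .$$

Convex combinations of nearly optimal points with the strictly feasible point of Section 2 are valid inputs to the algorithm. Their objective values approach $\lambda_N$. Theorem 4.3 gives the reverse inequality. ∎

**Theorem 5.3.** For every matrix problem and every $r\in(r_*,1)$, there is a constant $C_r$, independent of $N$, such that

$$r_*^N\le\varepsilon_N(\{1\})\le C_r\,r^N .$$

If $r_*=1$, then $\varepsilon_N(\{1\})=1$ for all $N$. In either case $\lim_{N\to\infty}\varepsilon_N(\{1\})^{1/N}=r_*$.

**Proof.** The lower bound is Theorem 4.4. If $r_*=1$, returning $u_0$ attains it.

Otherwise take $\sigma_i,\tau_i$ from (2.4), and run Algorithm 5.3 from $z_0=(g-T)u_0$. By (2.4), the matrix $u\mapsto((gu)^i+\tau_i(Tu)^i)_i$ is injective and hence invertible. So (5.1) determines a point $u_k$ with $(x_k,w_k)=(gu_k,Tu_k)$.

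Put $M_k^i=4q_i(y_k^i)$ if $\tau_i\le1$, and $M_k^i=4\tau_i^2p_i(\xi_k^i)$ otherwise. Let

$$\Lambda_k=\sum_i\sigma_i\big(\|X_k^i+\tau_iY_k^i\|^2+M_k^i\big).$$

Lemma 3.1, inequality (2.4) and $\tau_i\in I_r$ give

$$\Lambda_{k+1}\le\sum_i\sigma_i\Big(\|X_k^i-\tau_iY_k^i\|^2+\big(1-\min\{\tau_i,\tau_i^{-1}\}\big)M_k^i\Big)\le r^2\Lambda_k .$$

Both $J_1$ and $I-J_1$ are nonexpansive, so $\|\xi_1-\bar x\|$ and $\|y_1+\bar w\|$ are at most $\|z_0-\bar z\|$. With (3.1), this gives $\Lambda_1\le C\|u_0-\bar u\|^2$. Invertibility gives $\|u_N-\bar u\|^2\le C'\Lambda_N$. Neither constant depends on $\varphi$ or $N$. ∎

**Corollary 5.1.** Let $H$ be infinite-dimensional and separable, let $g=I$, and restore the parameter $\rho$. Consider all $\varphi$ and all $\mu$-strongly monotone $L$-Lipschitz maps $T:H\to H$, linear or not, where $0<\mu<L$. The optimal linear rate of $\{\rho\}$-methods on this class is given by

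$$r_*^2=\min_{\tau>0}\max\Big\{\frac{1-2\tau\mu+\tau^2L^2}{1+2\tau\mu+\tau^2L^2},\ 1-\frac\tau\rho,\ 1-\frac\rho\tau\Big\}.$$

It takes its least value $\sqrt{(L-\mu)/(L+\mu)}$ exactly when

$$\frac{2\mu}{L+\mu}\le\rho L\le\frac{L+\mu}{2\mu}.$$

**Proof.** For a nonzero difference $(X,Y)$ of two points of $\mathcal G$,

$$\frac{2\tau\langle X,Y\rangle}{\|X\|^2+\tau^2\|Y\|^2}\ge\frac{2\tau\mu}{1+\tau^2L^2}.$$

So $\|X-\tau Y\|^2/\|X+\tau Y\|^2$ is at most the first entry of the maximum. Equation (5.1) is solvable by Minty's theorem, and $\|X\|\le\|X+\tau Y\|$. Hence the upper estimate in the proof of Theorem 5.3 applies with one block.

The ratio equals that first entry for every $\tau$ when $T$ is multiplication by $\mu+\mathrm i\sqrt{L^2-\mu^2}$. Theorem 4.4 then gives the lower bound.

Finally, the first entry has its unique minimum $(L-\mu)/(L+\mu)$ at $\tau=1/L$. Comparing this value with the other two entries gives the stated interval. ∎
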